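# THE EXACT TRANSIENT OF A NORMALIZED DATA PROJECTION METHOD ON GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The transient of the Data Projection Method (DPM), also known as Oja's algorithm, is usually described through small step size approximations or upper bounds. We show that it can be diagonalized exactly when the data are i.i.d. Gaussian and the step size is normalized in one particular way, which preserves the $O(NL)$ complexity. For every nonsingular covariance, rank and step size of either sign, the transition operator of the algorithm *commutes* with an explicit diffusion operator. Every learning curve is therefore a sum of geometric sequences with real ratios. In dimension $N\ge3$ we deduce a convergence rate that requires no eigenvalue gap, with a constant that depends only on the condition number. For complex data we express every ratio through the impulse response of a scalar differential equation. For complex equal power sources in white noise we solve the problem completely: we obtain the joint law of the principal angles, and the error power, at every iteration and from every initial estimate.

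## 1. INTRODUCTION

### 1.1 Problem definition

Let $\mathbf y(n)$ be i.i.d. zero mean Gaussian vectors of length $N$, either real ($\beta=1$) or circular complex ($\beta=2$). Their covariance matrix $\mathbf R$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$, and we write $\mathbf B=\mathbf R^{-1}$ and $\kappa=\lambda_1/\lambda_N$. DPM [1, 2, 3] updates an orthonormal $N\times L$ matrix, $1\le L<N$, by

$$\mathbf U(n)=\text{orthonormalize}\{(\mathbf I+\mu_n\mathbf y(n)\mathbf y^H(n))\mathbf U(n-1)\}.\tag{1}$$

Positive steps seek the signal subspace and negative steps the noise subspace. Let $\mathbf P(n)=\mathbf U(n)\mathbf U^H(n)$, and let $\mathbf P_*$ be the projector on the subspace sought. Performance is measured by the learning curve $e_p(n)=\mathbb E\{\|\mathbf P(n)-\mathbf P_*\|_F^2\}$. The question we address is:

> *Can the behavior of $\mathbf P(n)$ at a finite time $n$ be determined exactly, without assuming that the step size is small?*

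We do this for the step size

$$\mu_n=\frac{\mu}{1-\mu\|\mathbf y(n)\|^2/2},\qquad \mu\ne0.\tag{2}$$

For $\mu<0$ this equals $-2/(2/|\mu|+\|\mathbf y(n)\|^2)$, a normalized step with a regularized denominator. It can replace the normalized step in the Fast DPM of Doukopoulos and Moustakides [1] at no extra cost. All our results concern (1) with the rule (2), in exact arithmetic.

### 1.2 Literature review

For LMS with independent Gaussian data, the second moments obey a closed recursion that gives the exact learning curve [4]. In DPM, orthonormalization prevents such a closure, and existing analyses follow one of two routes.

The first is asymptotic. The approximate mean trajectory and the steady state error in [1] are small step size results, as are the analysis in [5] and the diffusion approximations in [6, 7]. In [8] the dimension tends to infinity.

The second route gives finite sample upper bounds for suitably chosen steps [9, 10], in some cases with no eigenvalue gap [9, 11]. These bounds cover far more general data than ours, but they do not determine the law of the iterates. Explicit laws are known for certain other products of random matrices, see [12], and concern the steady state. We know of no exact transient solution of (1) with noisy, non-white data.

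Several of our tools come from integrable systems. The matrices defined by (1) and (2) occur in the soliton collision map of Goncharenko and Veselov [13], and related maps preserve product Gibbs measures [14]. Our preliminary Lemma 1 is a statement of that kind. Theorem 3 uses Talalaev's commuting operators [15, 16] and the noncommutative MacMahon identity [17, 18]. It parallels the differential equations for Hecke operators in [19]. Theorem 4 uses Berezin's argument on commuting operators, see [20], and for white data its determinants reduce to those of Berezin and Karpelevich. Our contribution is to show that the dynamics of an adaptive algorithm has this structure, and to obtain its transient from it.

## 2. EXACT MODAL ANALYSIS

### 2.1 Preliminaries

Put $h=1/\mu$ and

$$\mathbf G(\mathbf y)=\mathbf I+\frac{2\mathbf y\mathbf y^H}{2h-\|\mathbf y\|^2}.$$

For invertible $\mathbf T$, let $\mathbf T\cdot\mathbf P$ be the projector on the range of $\mathbf T\mathbf P$. Then $\mathbf P(n)$ is a Markov chain on the compact manifold of rank $L$ projectors, with transition operator

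$$\mathcal KF(\mathbf P)=\mathbb E\{F(\mathbf G(\mathbf y)\cdot\mathbf P)\}.$$

Changing the sign of $\mu$ inverts the Hermitian matrix $\mathbf G(\mathbf y)$. Hence $\mathbf I-\mathbf P(n)$ follows the same algorithm with step $-\mu$, and we may assume $L\le N/2$ when convenient.

We use the inner product $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Re}\operatorname{tr}\mathbf X^H\mathbf Y$. "Unitary" means orthogonal when $\beta=1$. Let $\{\mathbf\Omega_a\}$ be an orthonormal basis of the skew-Hermitian matrices, and define

$$D_{\mathbf X}F(\mathbf P)=\frac{d}{d\epsilon}F(e^{\epsilon\mathbf X}\cdot\mathbf P)\Big|_{\epsilon=0},\qquad \Delta=\sum_aD_{\mathbf\Omega_a}^2,\qquad \mathcal L=\Delta-\beta hD_{\mathbf B}.\tag{3}$$

At the point $\mathbf P$, $D_{\mathbf X}$ depends only on $(\mathbf I-\mathbf P)\mathbf X\mathbf P$. Also $D_{\mathbf\Omega}\operatorname{tr}\mathbf{BP}=\langle[\mathbf B,\mathbf P],\mathbf\Omega\rangle$. It follows that $\mathcal L$ is the weighted Laplacian of the matrix Bingham law

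$$\pi(d\mathbf P)\propto\exp(-\beta h\operatorname{tr}\mathbf{BP})\,d\mathbf P,$$

where $d\mathbf P$ is the uniform law. In particular, $\mathcal L$ is elliptic and self-adjoint in $L^2(\pi)$. Its eigenspaces are finite dimensional and consist of real analytic functions.

We describe one step of the algorithm through

$$\mathbf y_\parallel=\mathbf{Py},\quad \mathbf y_\perp=\mathbf y-\mathbf y_\parallel,\quad r=\|\mathbf y_\parallel\|,\quad p=\|\mathbf y_\perp\|,\quad \chi=2h+r^2-p^2.$$

The matrix $\mathbf G(\mathbf y)$ fixes the vectors in the range of $\mathbf P$ that are orthogonal to $\mathbf y_\parallel$, while

$$\mathbf G(\mathbf y)\mathbf y_\parallel\ \propto\ \chi\mathbf y_\parallel+2r^2\mathbf y_\perp.\tag{4}$$

**Lemma 1** *If $\mathbf P\sim\pi$ is independent of $\mathbf y$, then the pair $(\mathbf P,\mathbf G(\mathbf y)\cdot\mathbf P)$ is exchangeable. Thus $\mathcal K$ is self-adjoint in $L^2(\pi)$.*

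*Proof:* Almost surely $r,p>0$. Let $\mathbf H$ be the Householder reflection that acts as

$$\frac1{\sqrt{\chi^2+4r^2p^2}}\begin{bmatrix}\chi&2rp\\2rp&-\chi\end{bmatrix}$$

in the basis $\mathbf y_\parallel/r,\mathbf y_\perp/p$, and as the identity on the complement of this plane. By (4), $\mathbf G(\mathbf y)\cdot\mathbf P=\mathbf{HPH}$. On the plane, $\mathbf H$ is a multiple of the traceless part of $2h\mathbf P+\mathbf{yy}^H$, so it commutes with that matrix. The map $\Phi(\mathbf P,\mathbf y)=(\mathbf{HPH},\mathbf{Hy})$ therefore preserves the joint density, which is proportional to

$$\exp\{-\tfrac\beta2\operatorname{tr}\mathbf B(2h\mathbf P+\mathbf{yy}^H)\}.$$

The map $\Phi$ commutes with simultaneous unitary transformations of $(\mathbf P,\mathbf y)$ and sends each orbit of these transformations to itself. It thus preserves the invariant probability on each orbit, and hence $d\mathbf P\,d\mathbf y$. Finally, the reflection attached to $\Phi(\mathbf P,\mathbf y)$ is $\mathbf{HHH}=\mathbf H$. So $\Phi$ is an involution, and it exchanges the two projectors. ■

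### 2.2 The modes of the algorithm

The operator $\mathcal K$ makes finite jumps of rank one, whereas $\mathcal L$ generates a diffusion in all directions. They are nevertheless diagonal in a common basis.

**Theorem 1** *For real or complex data and any $N,L,\mathbf R,\mu$, there is an orthonormal basis $F_0=1,F_1,\dots$ of $L^2(\pi)$, consisting of real valued analytic functions, such that*

$$\mathcal LF_k=-\omega_kF_k,\qquad\mathcal KF_k=\rho_kF_k,\qquad-1\le\rho_k\le1.$$

*For every smooth $F$, every initial estimate and every $n$,*

$$\mathbb E\{F(\mathbf P(n))\}=\sum_{k\ge0}\rho_k^n\,F_k(\mathbf P(0))\int FF_k\,d\pi,\tag{5}$$

*and the series converges absolutely and uniformly.*

*Proof:* Condition on $\|\mathbf y\|^2=s\ne2|h|$ and let $\mathbf\Pi=\mathbf{yy}^H/s$. Up to a constant factor, the conditional transition operator is

$$\mathcal K_sF(\mathbf P)=\int F(\mathbf G\cdot\mathbf P)\,w(\mathbf\Pi)\,d\mathbf\Pi,$$

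where $\mathbf G=\mathbf I+t\mathbf\Pi$, $t=2s/(2h-s)$, $w=\exp(-\frac{\beta s}2\operatorname{tr}\mathbf{B\Pi})$, and $d\mathbf\Pi$ is uniform.

Fix $\mathbf P$ and put $f(\mathbf T)=F(\mathbf T\cdot\mathbf P)$. Let $\mathsf l_a$ and $\mathsf r_a$ be the derivatives along $e^{\epsilon\mathbf\Omega_a}\mathbf T$ and $\mathbf Te^{\epsilon\mathbf\Omega_a}$. They commute, so

$$[\mathcal K_s,\Delta]F(\mathbf P)=\sum_a\int(\mathsf l_a-\mathsf r_a)(\mathsf l_a+\mathsf r_a)f(\mathbf G)\,w\,d\mathbf\Pi.$$

Now $\mathsf l_a-\mathsf r_a$ generates a rotation of $\mathbf\Pi$, which preserves $d\mathbf\Pi$. Along this rotation the derivative of $\log w$ is $-\frac{\beta s}2\langle\mathbf C,\mathbf\Omega_a\rangle$, where $\mathbf C=[\mathbf B,\mathbf\Pi]$. Integrating by parts and summing over $a$ gives

$$[\mathcal K_s,\Delta]F(\mathbf P)=\frac{\beta s}2\int df_{\mathbf G}(\mathbf{CG}+\mathbf{GC})\,w\,d\mathbf\Pi.$$

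On the other hand,

$$[\mathcal K_s,D_{\mathbf B}]F(\mathbf P)=\int df_{\mathbf G}(\mathbf{BG}-\mathbf{GB})\,w\,d\mathbf\Pi.$$

We have $\mathbf{BG}-\mathbf{GB}=t\mathbf C$. Since $\mathbf{C\Pi}+\mathbf{\Pi C}=\mathbf C$, we also have $\mathbf{CG}+\mathbf{GC}=(2+t)\mathbf C$. The rule (2) says precisely that $s(2+t)=2ht$. Hence $[\mathcal K_s,\mathcal L]=0$.

Each $\mathcal K_s$, and therefore $\mathcal K$, maps every eigenspace of $\mathcal L$ into itself. By Lemma 1 we can diagonalize $\mathcal K$ there. On a compact manifold, the expansion of a smooth function in eigenfunctions of $\mathcal L$ converges absolutely and uniformly. Applying $\mathcal K^n$ term by term gives (5). ■

We call the $F_k$ the *modes* and the $\rho_k$ the *decay factors*.

### 2.3 Convergence without an eigenvalue gap

The mean trajectory of [1] predicts the rate $\mu(\lambda_L-\lambda_{L+1})$ for the signal subspace. This is uninformative when the gap closes or the step is large. Because the modes are smooth, we can bound the decay factors in all cases. Define the effective step size

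$$\eta=\frac{|\mu|\lambda_N}{2+|\mu|N\lambda_1}\le\frac1{N\kappa},$$

and let $\ell=\min(L,N-L)$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2** *For real or complex data, $N\ge3$, and any $L,\mathbf R,\mu$, every mode with $k\ge1$ satisfies*

$$1-|\rho_k|\ \ge\ c\,\kappa^{-7}\min\{1/\ell,\ \eta^2\omega_k\}\ \ge\ c\,\kappa^{-7}\eta^2.\tag{6}$$

The second inequality follows from $\eta^2\le1/\ell$ and the next auxiliary fact.

**Lemma 2** *We have $\omega_k\ge2\beta$ for $k\ge1$.*

*Proof:* A *pencil* is the set of $L$-dimensional subspaces lying between two nested subspaces of dimensions $L-1$ and $L+1$. It is a circle if $\beta=1$ and a sphere if $\beta=2$. Invertible matrices map pencils to pencils by Möbius transformations.

On a pencil, let $\|F\|_*^2$ be $\iint|F(\mathbf P)-F(\mathbf Q)|^2\|\mathbf P-\mathbf Q\|_F^{-2}\,d\mathbf P\,d\mathbf Q$ if $\beta=1$, and the Dirichlet integral if $\beta=2$. Both quadratic forms are Möbius invariant and vanish only on constants.

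Take $F=F_k$ and a pencil on which $\|F\|_*$ is largest. This maximum is positive, since any two subspaces are joined by a chain of pencils. By invariance, $\epsilon\mapsto\|F(e^{\epsilon\mathbf X}\cdot\,)\|_*^2$ is largest at $\epsilon=0$ for every $\mathbf X$. Hence

$$\langle F,D_{\mathbf B}F\rangle_*=0,\qquad\langle F,D_{\mathbf\Omega_a}^2F\rangle_*+\|D_{\mathbf\Omega_a}F\|_*^2\le0.$$

Summing, we obtain $\omega_k\|F\|_*^2\ge\sum_a\|D_{\mathbf\Omega_a}F\|_*^2$.

Choose the basis so that it contains the generators of the rotations of the pencil itself. The Laplacian that they form has smallest nonzero eigenvalue $2\beta$ in absolute value. Expanding $F$ in circular or spherical harmonics shows that these terms alone contribute at least $2\beta\|F\|_*^2$. ■

*Proof of Theorem 2:* Assume $L\le N/2$ and drop the index $k$. Let $\varepsilon=1-|\rho|$, and choose $\sigma=\pm1$ with $\sigma\rho=|\rho|$.

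Define the skew-Hermitian gradient $\mathbf J(\mathbf P)$ by $D_{\mathbf\Omega}F=\langle\mathbf J,\mathbf\Omega\rangle$. Its two diagonal blocks with respect to $\mathbf P$ vanish, and $\int\|\mathbf J\|_F^2d\pi=\omega$. Take $\mathbf P\sim\pi$ and $\mathbf P'=\mathbf G(\mathbf y)\cdot\mathbf P$, and put

$$\mathbf J=\mathbf J(\mathbf P),\quad\mathbf J'=\mathbf J(\mathbf P'),\quad\delta\mathbf J=\mathbf J'-\sigma\mathbf J,\quad\delta F=F(\mathbf P')-\sigma F(\mathbf P).$$

Then $\mathbb E\{(\delta F)^2\}=2\varepsilon$.

*Step 1: the gradient of a slow mode changes slowly.* Rotating both $\mathbf P$ and $\mathbf y$ rotates $\mathbf P'$. A change of variables in $\mathbf y$ therefore gives

$$D_{\mathbf\Omega}\mathcal KF=\mathcal KD_{\mathbf\Omega}F+\mathbb E\{F(\mathbf P')Z_{\mathbf\Omega}\mid\mathbf P\},\qquad Z_{\mathbf\Omega}=-\beta\operatorname{Re}\mathbf y^H\mathbf{B\Omega y}.$$

The variable $Z_{\mathbf\Omega}$ has mean zero and variance at most $4\|\mathbf R^{-1/2}\mathbf\Omega\mathbf R^{1/2}\|_F^2\le4\kappa\|\mathbf\Omega\|_F^2$. Taking $\mathbf\Omega=\mathbf J$ and averaging over $\mathbf P$ yields $\rho\omega=\mathbb E\langle\mathbf J',\mathbf J\rangle+\mathbb E\{\delta F\,Z_{\mathbf J}\}$. Consequently

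$$\mathbb E\|\delta\mathbf J\|_F^2=2\omega-2\sigma\mathbb E\langle\mathbf J',\mathbf J\rangle\le2\varepsilon\omega+6\sqrt{\kappa\varepsilon\omega}.\tag{7}$$

*Step 2: an exact identity.* Fix $\mathbf P$ and define

$$\boldsymbol\xi=\mathbf J\mathbf y_\parallel,\qquad\mathbf v=p^2\boldsymbol\xi-\mathbf y_\perp\mathbf y_\perp^H\boldsymbol\xi.$$

The vector $\mathbf v$ is orthogonal to $\mathbf y_\perp$ and to the range of $\mathbf P$. The generator $\mathbf\Omega=(\mathbf v\mathbf y_\perp^H-\mathbf y_\perp\mathbf v^H)/p^2$ thus fixes $\mathbf P$ and satisfies $\mathbf{\Omega y}=\mathbf v$. So the derivative of $F(\mathbf P')$ with respect to $\mathbf y$ in the direction $\mathbf v$ is

$$\partial_{\mathbf v}F(\mathbf P')=\langle\mathbf J',\mathbf\Omega\rangle=2p^{-2}\operatorname{Re}\mathbf v^H\mathbf J'\mathbf y_\perp.$$

By (4), both $\mathbf v$ and $\chi\mathbf y_\perp-2p^2\mathbf y_\parallel$ are orthogonal to the range of $\mathbf P'$. The corresponding block of $\mathbf J'$ vanishes, which gives

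$$\chi\,\partial_{\mathbf v}F(\mathbf P')=4\operatorname{Re}\mathbf v^H\mathbf J'\mathbf y_\parallel.$$

The field $\mathbf v$ is tangent to the spheres on which $\mathbf y_\parallel$ and $p$ are constant, and its divergence is $-\beta(N-L-1)\operatorname{Re}\mathbf y_\perp^H\boldsymbol\xi$. On almost every such sphere $F(\mathbf P')$ is smooth and $\chi$ is constant. Integration by parts on these spheres gives

$$4\sigma\,\mathbb E\{\mathbf v^H\boldsymbol\xi\}+4\,\mathbb E\{\operatorname{Re}\mathbf v^H\delta\mathbf J\,\mathbf y_\parallel\}=\mathbb E\{\delta F\,\chi Z\},\tag{8}$$

where

$$Z=\beta\operatorname{Re}\big[p^2\boldsymbol\xi^H\mathbf{By}-(\boldsymbol\xi^H\mathbf y_\perp)(\mathbf y_\perp^H\mathbf{By}-N+L+1)\big].$$

*Step 3: estimates.* Given $\mathbf P$ and $\mathbf y_\parallel$, the covariance of $\mathbf y_\perp$ is at least $\lambda_N(\mathbf I-\mathbf P)$. Since $N-L-1\ge N/4$,

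$$\mathbb E\{\mathbf v^H\boldsymbol\xi\}\ge(N-L-1)\lambda_N\,\mathbb E\|\boldsymbol\xi\|^2\ge N\lambda_N^2\omega/8.$$

Next we condition on $\mathbf P$ and use that the norms of any fixed order of a Gaussian quadratic polynomial are comparable.

- The norms of $p^2$, $r^2$ and $\|\boldsymbol\xi\|^2$ are at most $CN\lambda_1$, $CL\lambda_1$ and $C\lambda_1\|\mathbf J\|_F^2$.
- The norm of $\chi$ is at most $C\lambda_N/\eta$.
- The form $\boldsymbol\xi^H\mathbf{By}$ has mean $\operatorname{tr}\mathbf{PJ}^H=0$ and norm at most $C\sqrt\kappa\|\mathbf J\|_F$.
- The form $\mathbf y_\perp^H\mathbf{By}$ has mean $N-L$, and its deviation from the mean has norm at most $C\sqrt{\kappa N}$.

Using $\|\mathbf v\|\le p^2\|\boldsymbol\xi\|$ and Hölder's inequality in (8), we find

$$N\lambda_N^2\omega\le CN\lambda_1^2\sqrt{L\omega\,\mathbb E\|\delta\mathbf J\|_F^2}+CN\lambda_1\lambda_N\eta^{-1}\sqrt{\kappa\varepsilon\omega}.$$

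Squaring and inserting (7) gives

$$\omega\le C\kappa^4L\,\varepsilon\omega+C\kappa^{9/2}L\sqrt{\varepsilon\omega}+C\kappa^3\varepsilon/\eta^2.$$

One of the three terms is at least $\omega/3$. Hence $\varepsilon$ is at least $c/(\kappa^4L)$, or $c\omega/(\kappa^9L^2)$, or $c\eta^2\omega/\kappa^3$. Since $1/L\ge\kappa\eta$, (6) follows. ■

The uniform law has density at most $\exp(\beta\ell/(|\mu|\lambda_N))$ with respect to $\pi$. From a uniformly random start, Theorem 2 therefore gives

$$\|\text{law of }\mathbf P(n)-\pi\|_{TV}\le\exp\Big(\frac{\ell}{|\mu|\lambda_N}-c\,\kappa^{-7}\eta^2n\Big).$$

For $|\mu|N\lambda_1\le1$ the rate is at least $c\,\kappa^{-7}\mu^2\lambda_N^2$, whatever the dimension, rank and gap.

We have not optimized the power of $\kappa$, but the order $\mu^2$ cannot be improved. Take $N=3$, $L=1$, $\mathbf R=\text{diag}\{2,2,1\}$ and $\mu\downarrow0$. The variance of $\operatorname{Re}P_{12}$ under $\pi$ stays bounded away from zero, while its mean square change in one step is $O(\mu^2)$.

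### 2.4 A formula for the decay factors

From now on the data are complex. Split $D_{\mathbf X}$ into holomorphic and antiholomorphic parts by setting

$$D^+_{\mathbf X}=\tfrac12(D_{\mathbf X}-iD_{i\mathbf X}),\qquad D^-_{\mathbf X}=-\tfrac12(D_{\mathbf X^H}+iD_{i\mathbf X^H}).$$

Both are complex linear in $\mathbf X$. They satisfy $[D^\pm_{\mathbf X},D^\pm_{\mathbf Y}]=D^\pm_{[\mathbf Y,\mathbf X]}$ and $[D^+_{\mathbf X},D^-_{\mathbf Y}]=0$. With $\mathbf E_{kj}$ denoting the matrix units, form the operator valued matrix

$$A_{jk}(z)=-B_{jk}+\frac{D^+_{\mathbf E_{kj}}}{z+h}+\frac{D^-_{\mathbf E_{kj}}}{z-h}.$$

Define differential operators $Q_k(z)$, acting on functions of $\mathbf P$, by

$$\operatorname{cdet}(\partial_z\mathbf I-\mathbf A(z))=\partial_z^N+\sum_{k=1}^NQ_k(z)\partial_z^{N-k}.\tag{9}$$

Here cdet is the determinant with the factors of each term ordered by column. We use two known facts.

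**(F1)** [15, 16] The operators $Q_k(z)$ commute for all $k$ and $z$. We denote by $\mathcal A$ the unital algebra that they generate.

**(F2)** [17, 18] Suppose the entries of a matrix $\mathbf M$ satisfy $[M_{ij},M_{kl}]=[M_{kj},M_{il}]$. Let $\mathrm{Sym}_k$ be the projector on symmetric tensors and $S_k=\operatorname{tr}(\mathrm{Sym}_k\mathbf M^{\otimes k})$. Then $\operatorname{cdet}(\mathbf I-t\mathbf M)\sum_kt^kS_k=1$ as a formal series. The commutation rules above show that the hypothesis holds for $\mathbf M=\mathbf A(z)-\partial_z\mathbf I$.

The *impulse response* of a scalar equation

$$\psi^{(N)}+\sum_{k=1}^Nq_k(z)\psi^{(N-k)}=0\tag{10}$$

is the solution $z\mapsto\Gamma(z,w)$ that equals $(z-w)^{N-1}/(N-1)!+O((z-w)^N)$ near $w$.

**Theorem 3** *Consider complex data and any $N,L,\mathbf R,\mu$. Every decay factor is an eigenvalue of $\mathcal K$ on some smooth $F\ne0$ satisfying $Q_k(z)F=q_k(z)F$ for all $k,z$, with scalar $q_k$. For every solution $F\ne0$ of these equations:*

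*(a) The function $q_k$ is rational, with poles only at $\pm h$, of order at most $k-1$. As $z\to\infty$, the operator in (10) tends to $\prod_j(\partial_z+1/\lambda_j)$.*

*(b) All solutions of (10) are single valued outside the segment joining $\pm h$. The function $\Gamma(z,-\bar z)$ continues from $z=0$ to a single valued real analytic function on $\mathbb C\setminus\{\pm h\}$.*

*(c) We have $\mathcal KF=\rho F$, where*

$$\rho=\frac1{\det\mathbf R}\int_0^\infty\Gamma\Big(\frac s2,-\frac s2\Big)ds.\tag{11}$$

*Proof:* *Step 1: a complex extension.* For $z\ne\pm h$, put $w=-\bar z$, $s=z-w$, and

$$\mathcal T_zF(\mathbf P)=\frac{s^{N-1}}{(N-1)!}\int e^{-s\operatorname{tr}\mathbf{B\Pi}}\,F\Big(\big(\mathbf I+\tfrac{s}{h+w}\mathbf\Pi\big)\cdot\mathbf P\Big)d\mathbf\Pi.$$

For analytic $F$ this is real analytic in $z$. Polar coordinates in $\mathbf y$ give

$$\mathcal K=\det\mathbf B\int_0^\infty\mathcal T_{s/2}\,ds.\tag{12}$$

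*Step 2: the differential equation.* Write $\mathbf\Pi=\mathbf{uu}^H$. The matrix inside $F$ is $e^{\zeta\mathbf\Pi}$, where

$$\zeta=\log\frac{h+z}{h+w},\qquad-\bar\zeta=\log\frac{h-z}{h-w}.$$

On Taylor series it acts as $\exp(\zeta D^+_{\mathbf\Pi}-\bar\zeta D^-_{\mathbf\Pi})$. As a power series in $z$ and $w$, the integrand is therefore

$$\exp\Big(\int_{z-s}^z\mathbf u^H\mathbf A(x)\mathbf u\,dx\Big)F=\exp(s\,\mathbf u^H\mathbf{Mu})F,\qquad\mathbf M=\mathbf A(z)-\partial_z\mathbf I.$$

The two sides are equal because they satisfy the same evolution equation in $s$ and agree at $s=0$. The average of $\mathbf\Pi^{\otimes k}$ is $\mathrm{Sym}_k/\binom{N+k-1}k$, so

$$\mathcal T_zF=\sum_{k\ge0}\frac{s^{N-1+k}}{(N-1+k)!}S_kF.$$

Write $\operatorname{cdet}(\mathbf I-t\mathbf M)=\sum_jt^jC_j$. In the variables $(z,s)$, (F2) gives

$$\operatorname{cdet}(\partial_s\mathbf I-\mathbf M)\,\mathcal T_zF=\sum_{m\ge1}\frac{s^{m-1}}{(m-1)!}\sum_{j+k=m}C_jS_kF=0.$$

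Since $\partial_s+\partial_z$ is differentiation in $z$ at fixed $w$, the Taylor series of $\mathcal T_z$ is the impulse response of (9). Its coefficients are determined recursively by the $Q_k$, so they belong to $\mathcal A$.

*Step 3: $\mathcal L$ belongs to $\mathcal A$.* For $z=s/2$ we have $\zeta=s/h+O(s^3)$. The coefficient of $s^{N+1}$ in $\mathcal T_{s/2}$ is thus proportional to

$$\int(D_{\mathbf\Pi}-h\operatorname{tr}\mathbf{B\Pi})^2d\mathbf\Pi=\frac{\sum_aD_{i\mathbf\Omega_a}^2-2hD_{\mathbf B}}{N(N+1)}+\text{const}.$$

The operators $\sum_aD_{i\mathbf\Omega_a}^2$ and $\Delta$ are unitarily invariant, annihilate constants, and have the same principal symbol. They are equal, because there is no nonzero invariant vector field. Hence $\mathcal L\in\mathcal A$.

*Step 4: the eigenvalues.* By (F1), $\mathcal A$ acts on each eigenspace of $\mathcal L$ as a commutative matrix algebra. The restriction of $\mathcal T_z$ lies in this algebra for $z$ near zero, and for all $z\ne\pm h$ by analytic continuation. By (12), so does the restriction of $\mathcal K$. Each eigenspace of that restriction therefore contains a common eigenvector of $\mathcal A$. This proves the first assertion.

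Any common eigenfunction $F$ is analytic, because $\mathcal L\in\mathcal A$. Step 2 gives $\mathcal T_zF=\Gamma(z,-\bar z)F$ near zero, and the left side provides the single valued continuation. Now (12) gives (c).

*Step 5: monodromy.* Write $\Gamma(z,w)=\boldsymbol\psi(z)\tilde{\boldsymbol\psi}(w)$. Here $\boldsymbol\psi$ is a row of $N$ independent solutions, and $\tilde{\boldsymbol\psi}$ is the last column of their inverse Wronskian matrix. Let $\mathbf M_\pm$ be the monodromies of $\boldsymbol\psi$ along counterclockwise loops from $0$ around $\pm h$.

When $z$ circles $h$ counterclockwise, $-\bar z$ circles $-h$ clockwise, and $\Gamma$ becomes $\boldsymbol\psi\mathbf M_+\mathbf M_-\tilde{\boldsymbol\psi}$. The products $\psi_j(z)\tilde\psi_k(-\bar z)$ are linearly independent. Hence $\mathbf M_+\mathbf M_-=\mathbf I$, which completes (b).

*Step 6: the poles.* Expanding (9) gives rationality, the limit at infinity, and poles of order at most $k$. The coefficients of the poles of order $k$ are combinations of the Capelli elements formed from $D^+$ alone or from $D^-$ alone. These are central, so they commute with the action of all invertible matrices.

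In the chart that represents a subspace as the graph of a matrix, this action contains all translations and dilations. A differential operator commuting with these is a scalar. Applying the coefficients to $F=1$ shows that the scalars are zero, which proves (a). ■

For $F=1$, equation (10) has constant coefficients, and the integrand in (11), divided by $\det\mathbf R$, is the density of $\|\mathbf y\|^2$. For a nontrivial check take $N=2$, $L=1$ and $\mathbf R=\mathbf I$. Modes that are linear in $\mathbf P$ and depend only on $P_{11}$ lead to $(\partial_z+1)^2\psi+2\psi/(h^2-z^2)=0$. Put $x=s/(2|h|)$. For $x<1$ the decay factor conditional on $s$ is then

$$\tfrac12(1-x^2)\big(1+(1-x^2)\,x^{-1}\operatorname{artanh}x\big),$$

which agrees with direct integration of (4).

We do not prove a converse of Theorem 3, that is, a description of which equations (10) arise from modes. In the case considered next, all relevant modes can be listed.

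## 3. THE SIGNAL PLUS NOISE MODEL

### 3.1 The law of the principal angles

Consider complex data with

$$\mathbf R=\lambda\mathbf P_*+\lambda'(\mathbf I-\mathbf P_*),\qquad\operatorname{rank}\mathbf P_*=L\le N/2.\tag{13}$$

This is the signal plus white noise model of [1] with equal signal eigenvalues. Signal subspace tracking corresponds to $\lambda>\lambda'$ and $\mu>0$, and noise subspace tracking to $\lambda<\lambda'$ and $\mu<0$. Ranks above $N/2$ are covered by passing to complements.

Let $\mathbf x=(x_1,\dots,x_L)$ be the squared sines of the principal angles between $\mathbf P$ and $\mathbf P_*$. Put $\alpha=N-2L$ and $\nu=2h(1/\lambda'-1/\lambda)$. On $[0,1]$ define

$$\mathcal H=x(1-x)\partial_x^2+\big[\alpha+1-(\alpha+2)x-\nu x(1-x)\big]\partial_x-\nu(L-1)x.\tag{14}$$

This is a Sturm-Liouville operator with weight $x^\alpha e^{-\nu x}$. Its eigenfunctions that are regular at both endpoints are entire, and they form an orthonormal basis $\varphi_0,\varphi_1,\dots$. We have $\mathcal H\varphi_k=-e_k\varphi_k$ with $e_0<e_1<\cdots$, and $\varphi_k$ has $k$ zeros in $(0,1)$.

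For a set $S$ of $L$ nonnegative integers, define

$$\Psi_S(\mathbf x)=\frac{\det[\varphi_k(x_j)]_{k\in S}}{\det[\varphi_k(x_j)]_{0\le k<L}}.$$

Let $r^2/\lambda$ and $p^2/\lambda'$ be independent standard Gamma variables with shapes $L$ and $N-L$, and put

$$X=\frac{4r^2p^2}{(2h+r^2-p^2)^2+4r^2p^2},\qquad\tau_k=\mathbb E\Big\{X^{1-L}\frac{\varphi_k(X)}{\varphi_k(0)}\Big\}.$$

The Gamma densities absorb the singularity of $X^{1-L}$, so $\tau_k$ is finite.

**Theorem 4** *For complex data satisfying (13) and any $\mu\neq0$, the $\Psi_S$ form an orthonormal basis of the functions of the principal angles in $L^2(\pi)$. They satisfy $\mathcal K\Psi_S=\rho_S\Psi_S$, with*

$$\rho_S=\frac{(L-1)!\,(N-L-1)!}{(N-2L)!}\sum_{k\in S}\frac{\tau_k}{\prod_{m\in S\setminus\{k\}}(e_m-e_k)}.\tag{15}$$

*The law of $\mathbf x(n)$ from any initial estimate is thus given, for all symmetric polynomials $f$, by*

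$$\mathbb E\{f(\mathbf x(n))\}=\sum_S\rho_S^n\,\Psi_S(\mathbf x(0))\int f\Psi_S\,d\pi.\tag{16}$$

*Proof:* *Step 1: the $\Psi_S$ diagonalize $\mathcal L$.* Let $V(\mathbf x)$ be the Vandermonde determinant. Under the uniform law, $\mathbf x$ has density proportional to $V^2\prod_jx_j^\alpha$ [21]. Under $\pi$ its density is therefore proportional to $W=V^2\prod_jx_j^\alpha e^{-\nu x_j}$.

To first order, a principal angle changes only through the rotation in its own plane. This gives $\sum_aD_{\mathbf\Omega_a}x_j\,D_{\mathbf\Omega_a}x_k=2x_j(1-x_j)\delta_{jk}$. Hence, on functions of $\mathbf x$,

$$\mathcal L=2W^{-1}\sum_j\partial_j\,Wx_j(1-x_j)\,\partial_j.$$

The operator $\mathcal H$ preserves the polynomials of degree less than $L$. By counting zeros, this space is spanned by $\varphi_0,\dots,\varphi_{L-1}$. So the denominator of $\Psi_S$ is a multiple of $V$, and $V$ is an eigenfunction of $\sum_j\mathcal H_j$, where $\mathcal H_j$ acts on $x_j$. The product rule now gives

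$$V\mathcal LV^{-1}=2\sum_j\mathcal H_j+2\sum_{k<L}e_k.$$

The determinants in the numerators form an orthogonal basis of the antisymmetric functions, and they all have the same norm. The $\Psi_S$ are therefore an orthonormal basis of eigenfunctions of $\mathcal L$. Being entire and symmetric in $\mathbf x$, they are analytic in $\mathbf P$.

*Step 2: the $\Psi_S$ diagonalize $\mathcal K$.* Different sets $S$ may give the same eigenvalue of $\mathcal L$, so an argument is needed. Consider any Taylor coefficient of $\mathcal T_z$ at $z=0$. It is a differential operator that commutes with $\mathcal L$ and with the unitary matrices fixing $\mathbf P_*$. It also preserves polynomials in $\mathbf P$. It thus acts on symmetric polynomials in $\mathbf x$ as a permutation invariant differential operator with rational coefficients. Conjugating by $V$, we obtain an operator $\mathcal Q$ of the same type that commutes with $\sum_j\mathcal H_j$.

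Substitute $x_j=\sin^2\theta_j$, so that the principal symbol of $\mathcal H_j$ is proportional to $\xi_j^2$. The principal symbol $q(\theta,\xi)$ of $\mathcal Q$ satisfies $\xi\cdot\partial_\theta q=0$, and it is a rational trigonometric function of $\theta$. For rationally independent $\xi_j$, the line $\theta+t\xi$ is dense in the torus. It follows that $q$ does not depend on $\theta$.

The symbol $q$ is invariant under permutations and sign changes, so it is a symmetric polynomial in the $\xi_j^2$. Subtracting the corresponding polynomial in the $\mathcal H_j$ lowers the order of $\mathcal Q$. By induction, $\mathcal Q$ is a symmetric polynomial in $\mathcal H_1,\dots,\mathcal H_L$.

Each $\Psi_S$ is thus an eigenfunction of every Taylor coefficient. By analytic continuation it is an eigenfunction of every $\mathcal T_z$, and by (12) of $\mathcal K$.

*Step 3: the eigenvalue.* Let $u(x,e)=\sum_ju_j(e)x^j$ solve $\mathcal Hu=-eu$ with $u_0=1$. With $u_{-1}=0$, its coefficients satisfy

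$$(j+1)(j+\alpha+1)u_{j+1}=\big[j(j+\alpha+1+\nu)-e\big]u_j+\nu(L-j)u_{j-1}.$$

Hence $u_j$ is a polynomial of degree $j$ in $e$, with leading coefficient $\gamma_j=(-1)^j\alpha!/(j!\,(j+\alpha)!)$. Moreover $\varphi_k(x)=\varphi_k(0)u(x,e_k)$.

Let $x_2,\dots,x_L$ tend to zero in $\Psi_S$. After division by $V$, the corresponding columns become $u_0(e_k),\dots,u_{L-2}(e_k)$. Column operations reduce them to multiples of $1,e_k,\dots,e_k^{L-2}$. Expanding along the remaining column shows that $\Psi_S(x,0,\dots,0)$ is a nonzero multiple of

$$x^{1-L}\sum_{k\in S}\frac{u(x,e_k)}{\prod_{m\in S\setminus\{k\}}(e_k-e_m)}.$$

The sum is a divided difference of order $L-1$ in $e$. The expression therefore tends to $\gamma_{L-1}\ne0$ as $x\to0$.

By (4), one step from $\mathbf P_*$ produces $\mathbf x=(X,0,\dots,0)$. Thus $\rho_S=\mathbb E\{\Psi_S(X,0,\dots,0)\}/\Psi_S(\mathbf 0)$, which is (15). Formula (16) follows as in Theorem 1. ■

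### 3.2 The learning curve

Only a two-index family of modes enters the error power. For $j<L\le k$, let $\Psi_{jk}$ be the ratio whose numerator is obtained from the denominator by replacing the row $\varphi_j$ with $\varphi_k$. Let $\rho_{jk}$ be the corresponding factor in (15), and put

$$m_{jk}=\int_0^1\varphi_j\varphi_k\,x^{\alpha+1}e^{-\nu x}dx.$$

**Corollary 1** *Under the assumptions of Theorem 4, for every $n$ and every initial estimate,*

$$e_p(n)=2\sum_{j=0}^{L-1}m_{jj}+2\sum_{j=0}^{L-1}\sum_{k=L}^\infty m_{jk}\,\Psi_{jk}(\mathbf x(0))\,\rho_{jk}^n.\tag{17}$$

*Proof:* We have $\|\mathbf P-\mathbf P_*\|_F^2=2\sum_ix_i$. Multiplying $\det[\varphi_j(x_i)]_{j<L}$ by $\sum_ix_i$ gives the sum of the $L$ determinants in which one row $\varphi_j$ is replaced by $x\varphi_j=\sum_km_{jk}\varphi_k$. Terms with a repeated row vanish. Now apply (16). ■

As a formal consistency check, let $\mu\downarrow0$ with $\lambda>\lambda'$. In the variable $\nu x$, the operator $\mathcal H/\nu$ tends to the Laguerre operator. The first sum in (17) then reduces to $\mu L(N-L)\lambda\lambda'/(\lambda-\lambda')$, which is the steady state formula of [1]. The linearized transient has ratio $1-2\mu(\lambda-\lambda')$, as the mean trajectory predicts for a squared error. Formula (17) also covers large steps, ranks comparable to $N$, and initial estimates orthogonal to the true subspace, where the mean trajectory does not move.

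## 4. CONCLUSION

For i.i.d. Gaussian data, DPM with the step size (2) commutes with an elliptic operator and can be diagonalized exactly. This gives a convergence rate without an eigenvalue gap for real and complex data with $N\ge3$. For complex data it gives a formula for every decay factor. In the equal power model it gives the entire transient of the principal angles in terms of one Sturm-Liouville problem. Three questions remain open: the converse of Theorem 3, the best dependence on $\kappa$ in Theorem 2, and the exact transient for the unmodified step size of [1].
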